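\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dom}{dom}

\title{Detection of LLM-Generated Text Edited after Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of LLM-generated text that is edited after it is
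complete. Each token survives with probability $\rho$, and an editor who sees
the whole draft rewrites the rest. For every stationary ergodic machine source,
we locate the critical survival rate up to a factor that depends only on the
memory of the human source. Its reciprocal is, up to this factor, the largest
per-token likelihood ratio of a pattern, that is, of a phrase with gaps. For
Markov human text the factor is linear in the uniform mixing time, which is
optimal. At every text length, we show that any robust detector can be
converted into a nonnegative count of patterns that is triggered by the
surviving tokens alone. One conversion serves all machine sources and editing
mechanisms, and it costs the same factor in the survival rate. When both
sources have limited memory, an explicit count of overrepresented patterns
bounds the required text length from both sides. We also show that clipped
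token scores, which attain the boundary for contamination during generation,
can fail at a vanishing edit rate while detection remains possible after almost
complete rewriting. The main step extends the recent solution of Talagrand's
thinning conjecture from product measures to dependent sources.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large language model (LLM) usually finishes its text before anyone edits it.
The editor can read the whole draft, and the model never reacts to the changes.
\citet{lct2026} found the exact detection boundary for a different kind of
contamination. In their Markov model, each corrupted token is inserted during
generation, and the machine continues from the corrupted history. Their
experiments edit completed texts, and they point out that the model need not
cover such edits. They also list finite-sample guarantees, the finite-state
assumption, and transfer to other mechanisms as unresolved. We address three
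questions about completed text. How much editing can detection survive? What
does a robust detector look like? How long must the text be?

These questions cannot be answered one token at a time. Once a text has been
edited, the detector no longer sees the context in which a surviving token was
generated. The editor can also choose each replacement to suit the tokens that
follow it. We therefore work with \emph{patterns}, which specify tokens at
some positions and leave the others blank.

If each token survives with probability $\rho$, a pattern $w$ with $|w|$ tokens
appears in the edited text with probability at least $\rho^{|w|}P_1(w)$, where
$P_1$ is the machine law. An editor cannot imitate a human law $P_0$ if this
exceeds $P_0(w)$. Our main result is that there is essentially no other
obstruction. Let $e^D$ be the supremum of $(P_1(w)/P_0(w))^{1/|w|}$. We prove
that the critical survival rate $\rho^\star$ satisfies
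\[
e^D\le\frac1{\rho^\star}\le 1+16\tau L^2e^D
\]
whenever human context at distance $\tau$ changes probabilities by at most a
factor $L$ per token. The constants do not depend on the vocabulary, on the
smallest token probability, or on the machine's context length. The machine
need not be Markov or mixing. The linear dependence on $\tau$ cannot be
improved.

The proof also describes robust detectors. Given any test, we assign
nonnegative weights to patterns so that human text has small expected total
weight. If the original test withstands an editor, then the tokens left by a
milder editor already carry total weight at least one with high probability.
The weights depend on neither the machine nor the editing mechanism. For
sources with limited memory we obtain an explicit rule for the text length.
Up to a rescaling of $\rho$, detection becomes possible when the expected
number of surviving overrepresented patterns passes a constant.

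\subsection{Related Work}

\paragraph{Detection limits and robust testing.}
\citet{sadasivan2023} and \citet{chakraborty2024} relate detection to the
distance between the two sources and to text length. \citet{xli2024} treat
human edits of watermarked text. Clipped likelihood ratios are minimax for
independent contaminated observations \citep{huber1965,huber1973}, and
\citet{vallinayagam2026} study the resulting sample complexity.
\citet{saha2024} allow adaptive contamination. The closest work on detection is
\citet{lct2026}, whose testing criterion and composite human hypothesis we
adopt. In those two papers, contamination acts on the conditional law of the
next observation given the observed past. Edits to completed text obey no such
constraint.

\paragraph{Editing a finished sample.}
Our model is an adversarial form of cellwise contamination
\citep{alqallaf2009}, applied to a single long vector. \citet{barni2016}
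describe distortion-limited attacks on memoryless sources through optimal
transport. We allow dependence in both sources. Counts of overrepresented words
have been used empirically to trace LLM use \citep{kobak2025}. Our results give
a sense in which such counts, extended to patterns, are close to optimal.

\paragraph{Spread measures.}
A random set is \emph{spread} if its probability of containing any given set
decays exponentially in the size of that set \citep{talagrand2010,fknp2021}.
Talagrand conjectured that a random thinning of a spread set is dominated by a
Bernoulli product measure. Building on \citet{cli2026}, \citet{fang2026} proved
this by constructing a nonnegative majorant from squared Fourier coefficients.
\citet{park2026} report a stronger inequality, with a second-moment proof that
they attribute to an AI model. For independent human tokens, our
Theorem~\ref{thm:completion} and Lemma~\ref{lem:weights} are adaptations of
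these results to general alphabets, and we reuse that second-moment argument.
All three papers rely on Parseval's identity for a product measure. Our new
ingredient replaces it by a Bessel inequality for dependent sources
(Lemma~\ref{lem:bessel}). Comparing the human source with a product measure, as
in \citet{lss1997}, would not suffice. It replaces pattern probabilities by
worst-case conditional probabilities, which can be arbitrarily smaller.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Source and editing model}

Let $\X$ be a finite vocabulary and $[n]:=\{1,\ldots,n\}$. A \emph{pattern} $w$
assigns a token $w_i\in\X$ to each position $i$ in a finite set $\dom w$. We
put $|w|:=|\dom w|$ and write $w\subseteq z$ if the pattern $z$ extends $w$.
A text $y\in\X^n$ is a pattern with domain $[n]$, and it is a \emph{completion}
of $w$ if $w\subseteq y$. For a law $P$ of a text $Y$, write
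$P(w):=P\{w\subseteq Y\}$. The \emph{thinning} $z^{[\rho]}$ keeps each token of
$z$ independently with probability $\rho$ and erases the others.

Let $\mathcal P_0$ be a nonempty class of human laws and let $P_1$ be the
machine law. For an edit rate $\epsilon\in[0,1)$, put $\rho:=1-\epsilon$. We
observe $Y\in\X^n$ and test
\[
\begin{aligned}
H_0:\quad&Y\sim P_0\quad\text{for some }P_0\in\mathcal P_0,\\
H_1:\quad&Y\text{ is a completion of }X^{[\rho]},\quad X\sim P_1.
\end{aligned}
\]
The editor chooses the completion after seeing $X$ and the erased positions.
The detector does not know which positions were erased.

We limit the influence of distant context on human text. Write
$Y^j:=(Y_1,\ldots,Y_j)$.

\begin{definition}
\label{def:local}
Let $\tau\ge1$ be an integer and let $L\ge1$. A law $P$ is
\emph{$(\tau,L)$-local} if
\[
P(w\mid Y^j=y)\le L^{|w|}\,P(w\mid Y^j=y')
\]
for every $j$, all prefixes $y,y'$ of positive probability, and every pattern
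$w$ whose positions are at least $j+\tau$.
\end{definition}

\begin{assumption}
\label{ass:local}
Every $P_0\in\mathcal P_0$ is $(\tau,L)$-local. We set $\Gamma:=1$ if
$\tau=L=1$, and $\Gamma:=16\tau L^2$ otherwise.
\end{assumption}

The case $\tau=L=1$ means that human tokens are independent. In general,
dependence at distances below $\tau$ is unrestricted and tokens may have
probability zero. Dependence at larger distances need not decay, so a topic may
influence an entire document.

A Markov source of any order is $(\tau,2)$-local as soon as its state
transition matrix satisfies $M^\tau(s,t)\le2M^\tau(s',t)$ for all $s,s',t$. The
least such $\tau$ is a uniform mixing time. The same holds for hidden Markov
sources. The human class of \citet{lct2026} satisfies
Assumption~\ref{ass:local} with $L=2$, because it is uniformly geometrically
ergodic and its stationary probabilities are bounded below (their Lemma~A.1 and
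its proof).

The next assumption is needed only to define a boundary as $n\to\infty$.

\begin{assumption}
\label{ass:stationary}
The law $P_1$ and all laws in $\mathcal P_0$ are stationary and ergodic on
$\X^{\mathbb N}$. The class $\mathcal P_0$ is compact under convergence of
finite-dimensional distributions.
\end{assumption}

\subsection{Testing criterion}

A test is a set $A\subseteq\X^n$ of texts that are accepted as human. For a
random pattern $Z$ with positions in $[n]$, define
\[
\alpha_n(A):=\sup_{P_0\in\mathcal P_0}P_0(A^c),
\qquad
\beta(A;Z):=\Prob\{Z\text{ has a completion in }A\}.
\]
The first quantity is the worst-case false-positive probability. The second is
the false-negative probability against the best editor who must leave $Z$
intact. For the hypotheses above we write
$\beta_n(A;\rho):=\beta(A;X^{[\rho]})$, where $X$ is a machine text of length
$n$.

\section{Possibility and impossibility of detection after editing}
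\label{sec:boundary}

Define the \emph{pattern separation}
\begin{equation}
D:=\inf_{P_0\in\mathcal P_0}\ \sup_{w\ne\varnothing:\,P_1(w)>0}\
\frac1{|w|}\log\frac{P_1(w)}{P_0(w)}\in[0,\infty].
\label{eq:D}
\end{equation}
It is the largest amount of evidence that a pattern provides per token that
must survive.

\begin{theorem}
\label{thm:boundary}
Under Assumptions~\ref{ass:local} and~\ref{ass:stationary}, there is a number
$\rho^\star$ with
\begin{equation}
\frac1{1+\Gamma e^D}\le\rho^\star\le e^{-D}
\label{eq:boundary}
\end{equation}
such that the following hold.
\begin{enumerate}
\item If $\rho\le\rho^\star$, an editor can reproduce one human law exactly at
every length. Hence $\alpha_n(A)+\beta_n(A;\rho)\ge1$ for every $n$ and every
test $A$.
\item If $\rho>\rho^\star$, there are tests $A_n$ with $\alpha_n(A_n)\to0$ and
$\beta_n(A_n;\rho)\to0$.
\end{enumerate}
\end{theorem}

Thus the critical value of $-\log(1-\epsilon)$ lies between $D$ and
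$D+\log(1+\Gamma)$. For Markov human text we have $\Gamma=64\tau$.

For two positive first-order chains with transition matrices $M_0$ and $M_1$,
the number $D$ is the largest mean weight of a cycle in $\X$ under the weights
$\ell(x,x'):=\sup_{g\ge1}\log[M_1^g(x,x')/M_0^g(x,x')]$. Indeed, letting
$g\to\infty$ shows that $\ell(x,x')$ also bounds the log ratio of the
stationary probabilities of $x'$. The log ratio of a pattern is therefore at
most the weight of the closed walk through its tokens. Repeating a cycle gives
the converse.

The substance of Theorem~\ref{thm:boundary} is the lower bound in
\eqref{eq:boundary}. It follows from a result about fixed lengths that involves
only the human source.

\begin{theorem}
\label{thm:completion}
Let $P$ be a $(\tau,L)$-local law on $\X^n$, let $\Lambda>0$, and let $Z$ be any
random pattern with
\[
\Prob\{w\subseteq Z\}\le\Lambda^{|w|}P(w)\qquad\text{for every pattern }w.
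\]
Put $\theta:=1/(1+\Gamma\Lambda)$. Then $Z^{[\theta]}$ can be coupled with
$Y\sim P$ so that $Z^{[\theta]}\subseteq Y$ almost surely.
\end{theorem}

The hypothesis concerns each pattern separately. The conclusion provides one
editor who defeats every test at once. The theorem also covers replacement of
whole passages. If passages of $\tau$ tokens are treated as single symbols, a
Markov human source with uniform mixing time $\tau$ becomes $(2,2)$-local, so
that $\Gamma=128$ is a universal constant.

The gap in \eqref{eq:boundary} is unavoidable.

\begin{proposition}
\label{prop:sharp}
Let $\mathcal P_0=\{P_0\}$.
\begin{enumerate}
\item If both sources are i.i.d., then $\rho^\star=e^{-D}$.
\item For every $\tau\ge3$, there are sources with $D=\log2$ and
$\rho^\star\le1/\tau$ such that $P_0$ is a $(\tau,2)$-local Markov chain.
\item For every finite $D>0$, there are sources with separation $D$ and
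$1/\rho^\star>e^D+\frac12$ such that $P_0$ is i.i.d.
\end{enumerate}
\end{proposition}

Part~(2) shows that $\Gamma$ must grow linearly in $\tau$. For independent human
tokens, Theorem~\ref{thm:boundary} gives $e^D\le1/\rho^\star\le e^D+1$, and
part~(3) shows that an additive constant is necessary.

We now compare the two kinds of contamination. For a single human kernel $p_0$
and a machine kernel $p_1$, \citet{lct2026} show that the critical survival
rate during generation is $e^{-D_0}$, where
$D_0:=\max_{s,x}\log[p_1(x\mid s)/p_0(x\mid s)]$. An average of clipped
log-likelihood ratios attains it. Neither conclusion extends to completed text.
By a \emph{token-score test} we mean a threshold test on the average of a fixed
function of the two conditional probabilities of the observed token, its rank,
and the predictive entropy. This class includes the clipped versions of these
scores.

\begin{proposition}
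\label{prop:compare}
Let human tokens be independent and uniform on $q$ symbols. For each $K\ge1$,
there are order-$K$ machine sources with positive transition probabilities and
$e^{-D_0}=2/(q+1)$ that have the following properties.
\begin{enumerate}
\item For the first source, $q=2^K$ and $\rho^\star\ge1/4$.
\item For the second source, $q=K+2$ and consistent detection is possible for
all $\epsilon<1-2/(K+3)$. However, if $\epsilon\ge\log(K+2)/(K+1)$, every
sequence of token-score tests with $\alpha_n\to0$ has $\beta_n\to1$.
\end{enumerate}
\end{proposition}

In the first example, an editor of completed text can keep a quarter of the
tokens and remain undetectable. During generation, only an exponentially small
fraction can be kept. In the second example the evidence survives, but token
scores cannot use it. Appendices~\ref{app:bessel} and~\ref{app:boundary}
contain the proofs for this section. We next identify a class of detectors that
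does not have this weakness.

\section{Converting robust detectors into pattern counts}
\label{sec:patterns}

A \emph{pattern score} is a function
\[
V(z):=\sum_{\varnothing\ne w\subseteq z}v(w),\qquad v(w)\in[0,\infty].
\]
Its mean under a law $P$ is $\sum_wv(w)P(w)$, with $\infty\cdot0=0$. Filling a
blank never lowers a pattern score, so an editor cannot cancel evidence that
survives. Lower clipping has the same purpose and is a special case. If $\phi$
is a token score that ignores context and $a$ is a floor, then
\[
\exp\Big\{\sum_{i=1}^n(\phi(y_i)-a)_+\Big\}-1
=\sum_{\varnothing\ne w\subseteq y}\ \prod_{i\in\dom w}
\big(e^{(\phi(w_i)-a)_+}-1\big)
\]
is a pattern score.

A \emph{pattern test with budget $\alpha$} is a family
$\mathbf V=(V_{P_0})_{P_0\in\mathcal P_0}$ of pattern scores with
$\E_{P_0}V_{P_0}(Y)\le\alpha$. It rejects the human hypothesis when
$V_{P_0}(Y)\ge1$ for every $P_0$. By Markov's inequality, its false-positive
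probability is at most $\alpha$. If the pattern $Z$ survives, its
false-negative probability is at most
\[
\overline\beta(\mathbf V;Z):=
\Prob\{V_{P_0}(Z)<1\text{ for some }P_0\in\mathcal P_0\}.
\]
This bound gives credit only for patterns that survive in full. It involves no
optimization over editors.

\begin{theorem}
\label{thm:patterns}
Under Assumption~\ref{ass:local}, let $A\subseteq\X^n$ be any test with
$\alpha_n(A)\le\alpha\le1/2$. There is a pattern test $\mathbf V$ with budget
$\alpha$ such that, for every random pattern $Z$,
\[
\overline\beta(\mathbf V;Z)\le3\,\beta\big(A;Z^{[1/(1+\Gamma)]}\big).
\]
\end{theorem}

The test $A$ may be a likelihood method, a trained classifier, or any other
rule. The weights depend only on $A$ and the human class. Since $Z$ is
arbitrary, the theorem covers all machine sources simultaneously. It also
covers editors who choose what to keep, or who insert, delete, and reorder
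material. In each case $Z$ records the retained tokens at their final
positions.

The theorem brackets the minimax error at every length. Let
$\beta_n^\star(\alpha,\rho)$ be the smallest value of $\beta_n(A;\rho)$ subject
to $\alpha_n(A)\le\alpha$. Let $\overline\beta{}_n^\star(\alpha,\rho)$ be the
smallest value of $\overline\beta(\mathbf V;X^{[\rho]})$ over pattern tests with
budget $\alpha$. For every machine law, $\alpha\le1/2$, and
$\rho\le1/(1+\Gamma)$,
\[
\tfrac13\,\overline\beta{}_n^\star\big(\alpha,(1+\Gamma)\rho\big)
\le\beta_n^\star(\alpha,\rho)\le\overline\beta{}_n^\star(\alpha,\rho).
\]
The comparison is multiplicative, so it also applies to exponentially small
errors. The factor $\Gamma$ again has the right order in $\tau$. For the sources
in Proposition~\ref{prop:sharp}(2), every pattern test with budget $\alpha$ has
$\E V(X^{[1/2]})\le\alpha$ and hence $\overline\beta\ge1-\alpha$ at $\rho=1/2$.
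Yet consistent tests exist for all $\rho>1/\tau$.

\section{Text length needed for detection}
\label{sec:length}

When the machine is also local, the relevant patterns can be listed. Call a
nonempty set of positions \emph{connected} if its consecutive elements differ
by less than $\tau$. A pattern is connected if its domain is. For $r>0$, define
\[
\mathcal B_n(r):=\{u\text{ connected}:\dom u\subseteq[n],\
r^{|u|}P_1(u)>P_0(u)\},
\qquad
N_n(r):=\sum_{u\in\mathcal B_n(r)}r^{|u|}P_1(u).
\]
For $r\le1$, the set $\mathcal B_n(r)$ contains the connected patterns that
remain overrepresented at survival rate $r$. The number $N_n(r)$ is the
expected number of them that survive.

\begin{theorem}
\label{thm:length}
Let $\mathcal P_0=\{P_0\}$, and let $P_0$ and $P_1$ be $(\tau,L)$-local laws on
$\X^n$. For every $\rho\in(0,1]$,
\[
1-N_n\big(34\tau L^4\rho\big)
\le\min_{A\subseteq\X^n}\big\{\alpha_n(A)+\beta_n(A;\rho)\big\}
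\le\frac8{N_n\big(\rho/(4\tau L^2)\big)}.
\]
With $r=\rho/(4\tau L^2)$, the upper bound holds for the test that rejects the
human hypothesis when
\begin{equation}
\sum_{u\in\mathcal B_n(r)}(4\tau L)^{-|u|}\,\one\{u\subseteq Y\}>\tfrac12N_n(r).
\label{eq:explicit}
\end{equation}
\end{theorem}

For example, the total error is at least $0.9$ while
$N_n(34\tau L^4\rho)\le0.1$. It is at most $0.1$ once
$N_n(\rho/(4\tau L^2))\ge80$. No stationarity is required, so both sources may
be conditioned on a prompt. The two bounds use different survival rates. Such
slack is natural, since even for independent observations the sample complexity
can change polynomially under small changes in the contamination level
\citep{vallinayagam2026}. Appendix~\ref{app:finite} proves
Theorems~\ref{thm:patterns} and~\ref{thm:length}.

\section{Conclusion}

Detection of text edited after generation is governed by the patterns that
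survive. Their likelihood ratios locate the boundary for every stationary
ergodic machine source, up to a factor that is linear in the human dependence
range. With the same loss, pattern counts recover the power of any detector at
any length. For local sources, the expected number of surviving overrepresented
patterns determines how much text is needed.

The results have limits. The bounds do not give an exact formula for
$\rho^\star$, and Proposition~\ref{prop:sharp} shows that $D$, $\tau$, and $L$
cannot determine it. The impossibility bounds concern heavy editing, with
$\rho\le1/(1+\Gamma)$. We have not optimized the numerical constants or the
dependence on $L$. The editor is computationally unrestricted and need not
preserve meaning. Finally, the pattern tests require the human class and may
use exponentially many patterns. It would be useful to learn small families of
patterns from data.

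\appendix
\section*{Appendices}

\section{A Bessel inequality for local sources}
\label{app:bessel}

Throughout this appendix, $P$ is a $(\tau,L)$-local law on $\X^n$ and $Y\sim P$.
Let $\F_j:=\sigma(Y_1,\ldots,Y_j)$, with $\F_j$ trivial for $j\le0$.

Cutting a pattern wherever consecutive positions differ by at least $\tau$
splits it into connected patterns, which we call its \emph{clusters}. For a
connected set $C$, put $s(C):=\min C-\tau$. For a connected pattern $u$, put
\[
s(u):=s(\dom u),\qquad \pi(u):=P\{u\subseteq Y\mid\F_{s(u)}\}.
\]
If $u$ is a cluster of $w$, all earlier clusters of $w$ lie at positions at most
$s(u)$.

\begin{lemma}[Approximate factorization]
\label{lem:factor}
Let $w$ have clusters $u_1,\ldots,u_k$. Almost surely, each of the three
quantities
\[
P(w),\qquad\prod_{j=1}^kP(u_j),\qquad\prod_{j=1}^k\pi(u_j)
\]
is at most $L^{|w|}$ times each of the others.
\end{lemma}

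\begin{proof}
Let $\underline\pi(u)$ and $\overline\pi(u)$ be the smallest and largest values
of $\pi(u)$ over prefixes of positive probability. Locality gives
$\overline\pi(u)\le L^{|u|}\underline\pi(u)$. The second and third quantities
lie between $\prod_j\underline\pi(u_j)$ and $\prod_j\overline\pi(u_j)$. So does
$P(w)$, as we see by conditioning on $\F_{s(u_j)}$ for each cluster in turn,
from last to first.
\end{proof}

The next lemma is a Schur test for variables attached to connected sets.

\begin{lemma}[Approximate orthogonality]
\label{lem:orth}
Let $(\mathcal G_j)$ be any filtration. For each connected $C\subseteq[n]$, let
$M_C$ be square integrable and $\mathcal G_{\max C}$-measurable, with
$\E[M_C\mid\mathcal G_{s(C)}]=0$. Then
\[
\E\Big(\sum_CM_C\Big)^2\le\sum_C(4\tau)^{|C|}\,\E M_C^2.
\]
\end{lemma}

\begin{proof}
The interval $I(C):=\{s(C)+1,\ldots,\max C\}$ has at most $\tau|C|$ elements.
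Write $C\sim C'$ if $I(C)$ meets $I(C')$. If they are disjoint, then
$\max C\le s(C')$ or $\max C'\le s(C)$, and so $\E M_CM_{C'}=0$.

Up to translation, there are at most $\tau^{k-1}$ connected sets of size $k$.
Each has at most $\tau(|C|+k)$ translates $C'$ with $C'\sim C$. With
$b:=1/(3\tau)$, this gives
\[
\sum_{C'\sim C}b^{|C'|}\le\sum_{k\ge1}(|C|+k)3^{-k}
=\frac{|C|}2+\frac34\le\Big(\frac43\Big)^{|C|}.
\]
The last inequality holds for $|C|=1,2$, and after that its right side grows by
more than $1/2$ at each step. Now apply
$2M_CM_{C'}\le b^{|C'|-|C|}M_C^2+b^{|C|-|C'|}M_{C'}^2$ to all pairs $C\sim C'$.
We obtain
\[
\E\Big(\sum_CM_C\Big)^2
\le\sum_Cb^{-|C|}\,\E M_C^2\sum_{C'\sim C}b^{|C'|}
\le\sum_C(4\tau)^{|C|}\,\E M_C^2.\qedhere
\]
\end{proof}

In the rest of this appendix, all patterns have positive probability under $P$.
For a pattern $w$ with clusters $u_1,\ldots,u_k$, define the random variables
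\begin{equation}
e_w:=\prod_{j=1}^k\frac{\one\{u_j\subseteq Y\}}{\pi(u_j)},
\qquad
d_w:=\sum_{z\subseteq w}(-1)^{|w|-|z|}e_z,
\label{eq:basis}
\end{equation}
with $e_\varnothing=d_\varnothing=1$. The denominators are positive by
Lemma~\ref{lem:factor}. The variable $e_w$ is a probability density supported
on texts that contain $w$. It forces each cluster in turn, starting $\tau$
positions in advance, so that the preceding tokens can adapt to the cluster.

\begin{lemma}[Bessel inequality]
\label{lem:bessel}
For every $f:\X^n\to\mathbb R$,
\[
\sum_w\Gamma^{-|w|}P(w)\big(\E[f(Y)d_w]\big)^2\le\E f(Y)^2.
\]
\end{lemma}

\begin{proof}
We bound linear combinations of the $d_w$ by removing one cluster at a time, and
then use duality.

\emph{Basic properties.}
Let $w$ have clusters $u_1,\ldots,u_k$. Each cluster of a subpattern
$z\subseteq w$ lies inside one $u_j$. Thus $e_z=\prod_je_{z\cap u_j}$, and
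summing over $z$ gives
\begin{equation}
d_w=d_{u_1}\cdots d_{u_k}.
\label{eq:product}
\end{equation}
Next let $u$ be connected and $z\subseteq u$. Every cluster $u'$ of $z$ has
$s(u')\ge s(u)$, and its factor in $e_z$ has conditional mean one given
$\F_{s(u')}$. Removing these factors from last to first gives
$\E[e_z\mid\F_{s(u)}]=1$. Lemma~\ref{lem:factor} also gives
$0\le e_z\le L^{|z|}/P(z)$. Therefore
\begin{equation}
\E[d_u\mid\F_{s(u)}]=0,
\qquad
\E[e_z^2\mid\F_{s(u)}]\le\frac{L^{|z|}}{P(z)}.
\label{eq:moments}
\end{equation}

\emph{One cluster.}
Fix a connected set $C$. For each pattern $u$ with domain $C$, let $H_u$ be
$\F_{s(C)}$-measurable. We claim that $M_C:=\sum_uH_ud_u$ satisfies
\begin{equation}
\E M_C^2\le(4L)^{|C|}\sum_u\frac{\E H_u^2}{P(u)}.
\label{eq:onecluster}
\end{equation}
For $U\subseteq C$, let $u|_U$ be the restriction of $u$ to $U$. The variables
$e_z$ with $\dom z=U$ have disjoint supports. By \eqref{eq:moments},
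\[
\E\Big(\sum_uH_ue_{u|_U}\Big)^2
\le L^{|U|}\sum_{\dom z=U}\frac1{P(z)}\,\E\Big(\sum_{u\supseteq z}H_u\Big)^2
\le L^{|U|}\sum_u\frac{\E H_u^2}{P(u)}.
\]
The second step uses Cauchy--Schwarz and $\sum_{u\supseteq z}P(u)=P(z)$. Since
\[
M_C=\sum_{U\subseteq C}(-1)^{|C|-|U|}\sum_uH_ue_{u|_U}
\quad\text{and}\quad
\sum_{U\subseteq C}L^{|U|/2}\le(2\sqrt L)^{|C|},
\]
the triangle inequality in $L^2$ proves \eqref{eq:onecluster}.

\emph{Induction on the number of clusters.}
Let $Q(w)$ be the product of $P(u)$ over the clusters $u$ of $w$, with
$Q(\varnothing)=1$. We claim that for all real coefficients $a(w)$,
\begin{equation}
\E\Big(\sum_wa(w)d_w\Big)^2\le\sum_wa(w)^2\frac{(16\tau L)^{|w|}}{Q(w)}.
\label{eq:synthesis}
\end{equation}
We use induction on the largest number of clusters of a pattern with
$a(w)\ne0$. The claim is immediate when this number is zero. Otherwise, group
the nonempty patterns by their last cluster $u$, and put
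\[
H_u:=\sum_{w:\ u\text{ is the last cluster of }w}a(w)\,d_{w\setminus u},
\qquad
M_C:=\sum_{\dom u=C}H_ud_u.
\]
By \eqref{eq:product}, $\sum_wa(w)d_w=a(\varnothing)+\sum_CM_C$. Each $H_u$ is
$\F_{s(u)}$-measurable. Hence $M_C$ is $\F_{\max C}$-measurable, and it has
conditional mean zero given $\F_{s(C)}$ by \eqref{eq:moments}.
Lemma~\ref{lem:orth} and \eqref{eq:onecluster} give
\begin{equation}
\E\Big(\sum_wa(w)d_w\Big)^2
\le a(\varnothing)^2+\sum_{u\text{ connected}}
\frac{(16\tau L)^{|u|}}{P(u)}\,\E H_u^2.
\label{eq:step}
\end{equation}
The induction hypothesis applies to each $H_u$. Since
$Q(w)=Q(w\setminus u)P(u)$, it yields \eqref{eq:synthesis}.

Lemma~\ref{lem:factor} gives $1/Q(w)\le L^{|w|}/P(w)$. Thus, for
$\Gamma=16\tau L^2$,
\begin{equation}
\E\Big(\sum_wa(w)d_w\Big)^2\le\sum_wa(w)^2\frac{\Gamma^{|w|}}{P(w)}.
\label{eq:synthesis2}
\end{equation}

\emph{Independent tokens.}
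If $\tau=L=1$, connected sets are singletons and the $M_C$ are orthogonal.
Moreover, $M_C$ is the conditionally centered version of $\sum_uH_ue_u$, so
$\E M_C^2\le\sum_u\E H_u^2/P(u)$. Hence \eqref{eq:step} holds without the factor
$(16\tau L)^{|u|}$, and \eqref{eq:synthesis2} holds with $\Gamma=1$.

\emph{Duality.}
Let $S$ be the sum in the statement, and take
$a(w):=\Gamma^{-|w|}P(w)\E[f(Y)d_w]$. The right side of \eqref{eq:synthesis2}
then equals $S$. By Cauchy--Schwarz,
\[
S=\E\Big[f(Y)\sum_wa(w)d_w\Big]\le\big(\E f(Y)^2\big)^{1/2}S^{1/2}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:boundary}}
\label{app:boundary}

\subsection{Auxiliary lemmas}

We use the following finite form of the theorem of \citet{strassen1965}, which
is also the weighted form of Hall's marriage theorem.

\begin{lemma}
\label{lem:hall}
A random pattern $Z$ with positions in $[n]$ can be coupled with $Y\sim P$ so
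that $Z\subseteq Y$ almost surely if and only if $P(A)\le\beta(A;Z)$ for every
$A\subseteq\X^n$.
\end{lemma}

The next lemma turns a test into pattern weights. Its proof combines
Lemma~\ref{lem:bessel} with the second-moment argument in \citet{park2026}.

\begin{lemma}[Pattern weights]
\label{lem:weights}
Let $P$ be $(\tau,L)$-local, and let $A\subseteq\X^n$ have $m:=P(A)>0$. There
are weights $v(w)\in[0,\infty]$ on nonempty patterns with
$\sum_wv(w)P(w)\le1-m$ such that, for every fixed pattern $z$ and every
$\theta\in(0,1)$,
\begin{equation}
\beta(A;z^{[\theta]})\ge
\frac m{m+\sum_{\varnothing\ne w\subseteq z}v(w)\,t^{|w|}},
\qquad t:=\frac{\Gamma\theta}{1-\theta}.
\label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
If $P(w)=0$, set $v(w):=\infty$. Otherwise define
\[
F(w):=\E[\one_A(Y)e_w],\qquad c(w):=\E[\one_A(Y)d_w],\qquad
v(w):=\frac{c(w)^2}{m\,\Gamma^{|w|}}.
\]
Since $c(\varnothing)=m$, Lemma~\ref{lem:bessel} gives
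$m^2+m\sum_{w\ne\varnothing}v(w)P(w)\le m$. This is the first claim.

If $P(z)=0$, the right side of \eqref{eq:weights} is zero. Suppose that
$P(z)>0$. For $i\in\dom z$, let $\xi_i:=1$ if position $i$ is kept in
$z^{[\theta]}$, and let $\xi_i:=-\theta/(1-\theta)$ otherwise. These variables
are independent, with mean zero and variance $\theta/(1-\theta)$. Put
\[
h:=\sum_{w\subseteq z}c(w)\prod_{i\in\dom w}\xi_i.
\]
The products are orthogonal, so
\[
\E h=m,\qquad
\E h^2=\sum_{w\subseteq z}c(w)^2\Big(\frac\theta{1-\theta}\Big)^{|w|}
=m^2+m\sum_{\varnothing\ne w\subseteq z}v(w)\,t^{|w|}.
\]
By \eqref{eq:basis}, $c(w)=\sum_{u\subseteq w}(-1)^{|w|-|u|}F(u)$. Substituting
this into $h$ gives
\[
h=\sum_{u\subseteq z}F(u)\prod_{i\in\dom u}\xi_i
\prod_{i\in\dom z\setminus\dom u}(1-\xi_i).
\]
The last product vanishes unless $u\supseteq z^{[\theta]}$. Also, $F(u)=0$
unless $u$ has a completion in $A$. Thus $h\ne0$ implies that $z^{[\theta]}$ has
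a completion in $A$. Cauchy--Schwarz gives
$\Prob\{h\ne0\}\ge(\E h)^2/\E h^2$, which proves \eqref{eq:weights}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:completion} and~\ref{thm:boundary}}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Fix $A$ with $m=P(A)>0$, and take the weights of Lemma~\ref{lem:weights}. Our
choice of $\theta$ gives $t=1/\Lambda$, so
\[
\E\sum_{\varnothing\ne w\subseteq Z}v(w)\,t^{|w|}
=\sum_{w\ne\varnothing}v(w)\Lambda^{-|w|}\Prob\{w\subseteq Z\}
\le\sum_{w\ne\varnothing}v(w)P(w)\le1-m.
\]
Average \eqref{eq:weights} over $z=Z$. The function $x\mapsto m/(m+x)$ is convex
and decreasing, so Jensen's inequality gives $\beta(A;Z^{[\theta]})\ge m$.
Lemma~\ref{lem:hall} now provides the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Let $\mathcal R$ be the set of pairs $(\rho,P_0)\in[0,1]\times\mathcal P_0$ such
that
\begin{equation}
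P_0(B)\le\beta_k(B;\rho)\qquad\text{for all }k\ge1\text{ and }B\subseteq\X^k.
\label{eq:imitation}
\end{equation}
By Lemma~\ref{lem:hall}, these are the pairs for which an editor can reproduce
$P_0$ at every length. The function $\beta_k(B;\cdot)$ is continuous and
nonincreasing. Hence $\mathcal R$ is compact, and it contains every pair with
$\rho=0$. Choose $(\rho^\star,P_0^\star)\in\mathcal R$ with the largest first
coordinate.

\emph{Location of the boundary.}
Reproduction of $P_0^\star$ implies $(\rho^\star)^{|w|}P_1(w)\le P_0^\star(w)$
for every $w$. Thus $\rho^\star\le e^{-D}$. Conversely, let $\Lambda>e^D$. Some
$P_0\in\mathcal P_0$ satisfies $P_1(w)\le\Lambda^{|w|}P_0(w)$ for every $w$.
Theorem~\ref{thm:completion}, applied to the machine text at each length, gives
$(1/(1+\Gamma\Lambda),P_0)\in\mathcal R$. Letting $\Lambda$ decrease to $e^D$
proves \eqref{eq:boundary}.

\emph{Impossibility.}
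If $\rho\le\rho^\star$, then $(\rho,P_0^\star)\in\mathcal R$. Hence
$\alpha_n(A)+\beta_n(A;\rho)\ge P_0^\star(A^c)+P_0^\star(A)=1$.

\emph{Possibility.}
Let $\rho>\rho^\star$. Every $P_0$ violates one of the inequalities
\eqref{eq:imitation}. As in \citet{lct2026}, compactness reduces the problem to
finitely many statistics. There are sets $B_j\subseteq\X^{k_j}$, $j\le J$, and
$\eta>0$ such that every $P_0$ satisfies $P_0(B_j)\ge b_j+2\eta$ for some $j$,
where $b_j:=\beta_{k_j}(B_j;\rho)$. Let $A_n$ accept a text if, for some $j$,
the fraction of its windows of length $k_j$ that lie in $B_j$ is at least
$b_j+\eta$.

A window of the edited text can lie in $B_j$ only if its surviving pattern has a
completion in $B_j$. The machine text and the independent erasures form an
ergodic process. The fraction of such windows therefore converges to $b_j$,
and it does not depend on the editor. Hence $\beta_n(A_n;\rho)\to0$.

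It remains to show that window frequencies converge uniformly over the human
class. Fix $B=B_j$ and $k=k_j$, and put
\[
\sigma_m(P_0):=\E_{P_0}\Big|\sum_{i=0}^{m-1}
\big(\one\{(Y_{i+1},\ldots,Y_{i+k})\in B\}-P_0(B)\big)\Big|.
\]
This function is continuous in $P_0$ and subadditive in $m$. By the ergodic
theorem, $\sigma_m/m\to0$ pointwise. The sequence $2^{-l}\sigma_{2^l}$ is
nonincreasing, so it tends to zero uniformly by Dini's theorem. Since
$\sigma_m/m\le2^{-l}\sigma_{2^l}+2^l/m$ for all $l$, we have $\sigma_m/m\to0$
uniformly. Markov's inequality gives $\alpha_n(A_n)\to0$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(1) Here $e^D=\max_xp_1(x)/p_0(x)$. If $D=0$, the sources coincide. Otherwise,
put $\rho=e^{-D}$ and fill the blanks independently from the distribution
$(p_0-\rho p_1)/(1-\rho)$. The edited text has law $P_0$.

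(2) Let $P_0$ be the stationary chain on $\{0,1\}$ that changes its token with
probability $1/\tau$. Its $g$-step transition probabilities are
$\frac12(1\pm(1-2/\tau)^g)$. Since $(1-2/\tau)^\tau\le e^{-2}<1/3$, the chain is
$(\tau,2)$-local. Let the machine write only ones. A pattern of $k$ ones has
human probability at least $2^{-k}$, with equality for $k=1$. Thus $D=\log2$.
When $B$ consists of the all-zero text, \eqref{eq:imitation} reads
$\frac12(1-1/\tau)^{k-1}\le(1-\rho)^k$. Letting $k\to\infty$ gives
$\rho^\star\le1/\tau$.

(3) Put $\Lambda:=e^D$ and $p:=1/(k\Lambda)$, with $k$ so large that
$(1-p)\Lambda\ge1$. Let human tokens be independent Bernoulli$(p)$ variables.
The machine divides time into blocks of length $k$, with a uniformly random
offset. Independently in each block, it writes a single one at a uniform
position and zeros elsewhere. This source is stationary and ergodic.

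Condition on the offset. Within a block, a pattern of $j$ zeros has likelihood
ratio $(1-j/k)/(1-p)^j\le1$. A pattern with a single one and $j$ zeros has ratio
$\Lambda(1-p)^{-j}\le\Lambda^{j+1}$, with equality for $j=0$. Other patterns
have ratio zero. Multiplying over blocks and averaging over the offset shows
that the separation is $D$.

A machine text of length $lk$ contains at least $l-1$ ones. Applying
\eqref{eq:imitation} to the all-zero text gives
$(1-p)^{lk}\le(1-\rho^\star)^{l-1}$. Hence $\rho^\star\le1-(1-p)^k$, and this
bound tends to $1-e^{-1/\Lambda}$ as $k\to\infty$. Finally,
$1/(1-e^{-1/\Lambda})=\frac12+\frac12\coth\frac1{2\Lambda}>\Lambda+\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(1)]
Let $U_i$ be uniform on $\{0,\ldots,q-1\}$ and let $J_i$ be fair bits, all
independent. Call position $i$ \emph{forced} if $J_i=1$ and the previous $K$
tokens are zero. Set $X_i=1$ at forced positions and $X_i=U_i$ elsewhere. Run
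this rule from time $1-K$, starting with a stationary history. The largest
transition probability is $(q+1)/(2q)$, so $e^{D_0}=(q+1)/2$.

Fix a pattern $w$. Let $W_i:=\{i-K,\ldots,i-1\}$ and $f_i:=|W_i\setminus\dom w|$.
Let $I$ be the set of $i\in\dom w$ such that $w_i=1$ and $w$ is zero on
$W_i\cap\dom w$. Suppose that $w\subseteq X$, and let $B$ be the set of forced
positions in $\dom w$. Then $B\subseteq I$. The windows $W_i$ with $i\in B$ are
disjoint from each other and from $B$. The sequence $U$ is zero on these
windows and agrees with $w$ on $\dom w\setminus B$. This prescribes
$|w|-|B|+\sum_{i\in B}f_i$ of the $U_i$ and $|B|$ of the $J_i$. Summing over $B$
gives
\[
P_1(w)\le q^{-|w|}\prod_{i\in I}\big(1+\tfrac12q^{1-f_i}\big).
\]
Each factor is at most $3/2$ if $f_i\ge1$, and at most $3q/2$ if $f_i=0$. The
positions $i\in I$ with $f_i=0$ mark disjoint copies of $0^K1$ in $w$, so there
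are at most $|w|/(K+1)$ of them. Therefore
$e^D\le\frac32q^{1/(K+1)}\le3$. Theorem~\ref{thm:boundary} with $\Gamma=1$ gives
$\rho^\star\ge1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(2)]
Take $\X=\mathbb Z_q$. Call a position a \emph{hit} if its token and the
previous $K$ tokens sum to zero. Let $p_1(x\mid s)=(q+1)/(2q)$ for the token
that makes a hit, and $p_1(x\mid s)=1/(2q)$ otherwise. Then $e^{D_0}=(q+1)/2$.
Long runs of zeros show that $e^D\ge(q+1)/2$. Thus $\rho^\star\le2/(K+3)$ by
Theorem~\ref{thm:boundary}.

Every token score depends only on whether the position is a hit. A token-score
test is therefore either constant or a one-sided threshold on the fraction of
hits. Under $P_0$ this fraction converges to $1/q$. If the editor restores the
original tokens, it converges to $(q+1)/(2q)>1/q$.

Suppose instead that the editor replaces each erased token $X_i$ by $X_i+1$.
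The sum over a window then increases by the number of erased positions in it.
This number is at most $K+1<q$, so it is zero modulo $q$ only if the whole
window survives. The fraction of hits converges to
$\frac12\rho^{K+1}+\frac1{2q}$. This limit is below $1/q$, because
$\rho^{K+1}<e^{-\epsilon(K+1)}\le1/q$. A one-sided test that accepts human text
with probability tending to one must do the same for one of these two editors.
\end{proof}

\section{Proofs for Sections~\ref{sec:patterns} and~\ref{sec:length}}
\label{app:finite}

\subsection{Proof of Theorem~\ref{thm:patterns}}

\begin{proof}
For each $P_0\in\mathcal P_0$, let $V_{P_0}$ have the weights that
Lemma~\ref{lem:weights} assigns to $A$. Here $m=P_0(A)\ge1-\alpha\ge1/2$, so
$\E_{P_0}V_{P_0}(Y)\le\alpha$. The choice $\theta=1/(1+\Gamma)$ gives $t=1$ in
\eqref{eq:weights}. If $V_{P_0}(z)<1$ for some $P_0$, then
\[
\beta(A;z^{[\theta]})\ge\frac m{m+1}\ge\frac13.
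\]
Averaging over $z=Z$ gives
$\beta(A;Z^{[\theta]})\ge\overline\beta(\mathbf V;Z)/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

\begin{proof}[Proof of the lower bound]
Put $r:=34\tau L^4\rho$ and $\rho':=(1+\Gamma)\rho$, so that $r\ge2L^2\rho'$.
Suppose first that $\rho'>1$. Then $r>2$, and single tokens at the first
position contribute at least $r-1>1$ to $N_n(r)$. The bound is trivial in this
case.

Now suppose that $\rho'\le1$, and let $Z:=X^{[\rho']}$. Define $Z':=Z$ if $Z$
contains no member of $\mathcal B_n(r)$, and $Z':=\varnothing$ otherwise. A
union bound gives $\Prob\{Z\ne Z'\}\le N_n(r)$.

Let $w$ be a nonempty pattern with clusters $u_1,\ldots,u_k$. If some $u_j$
belongs to $\mathcal B_n(r)$, then $\Prob\{w\subseteq Z'\}=0$. Otherwise,
Lemma~\ref{lem:factor} for $P_1$ and then for $P_0$ gives
\[
\Prob\{w\subseteq Z'\}
\le(L\rho')^{|w|}\prod_jP_1(u_j)
\le\Big(\frac{L\rho'}r\Big)^{|w|}\prod_jP_0(u_j)
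\le P_0(w).
\]
Thus Theorem~\ref{thm:completion} applies to $Z'$ with $\Lambda=1$ and
$\theta=1/(1+\Gamma)$. Since $Z^{[\theta]}$ has the law of $X^{[\rho]}$, every
test satisfies
\[
\beta_n(A;\rho)\ge\beta\big(A;(Z')^{[\theta]}\big)-N_n(r)
\ge P_0(A)-N_n(r)=1-\alpha_n(A)-N_n(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $r:=\rho/(4\tau L^2)$, $b:=1/(4\tau L)$, $\mathcal B:=\mathcal B_n(r)$, and
$N:=N_n(r)$. We may assume that $N>0$. Let $V$ be the pattern score in
\eqref{eq:explicit}, and let $V_C$ be the sum of its terms with domain $C$. At
most one term of $V_C$ is nonzero. The definition of $\mathcal B$ gives
$\sum_{u\in\mathcal B}P_0(u)\le N$.

\emph{Human rejection probability.}
Write $V(Y)=R+\sum_CM_C$, where
\[
R:=\sum_C\E[V_C(Y)\mid\F_{s(C)}],\qquad
M_C:=V_C(Y)-\E[V_C(Y)\mid\F_{s(C)}].
\]
We have $\E M_C^2\le\E V_C(Y)^2$. Lemmas~\ref{lem:factor} and~\ref{lem:orth}
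give
\[
R\le\sum_{u\in\mathcal B}(bL)^{|u|}P_0(u)\le\frac N4,
\qquad
\E\Big(\sum_CM_C\Big)^2\le\sum_{u\in\mathcal B}(4\tau b^2)^{|u|}P_0(u)
\le\frac N4.
\]
By Chebyshev's inequality, $P_0\{V(Y)>N/2\}\le4/N$.

\emph{Edited-machine acceptance probability.}
Let $Z:=X^{[\rho]}$. Every completion $Y$ of $Z$ satisfies $V(Y)\ge V(Z)$.
Decompose $V(Z)=R+\sum_CM_C$ as above, now using the filtration generated by
the machine tokens and the erasure indicators. The indicators are independent
of each other and of $X$. Since $b\rho/L=4\tau b^2\rho=r$, the same two lemmas
give
\[
R\ge\sum_{u\in\mathcal B}\Big(\frac{b\rho}L\Big)^{|u|}P_1(u)=N,
\qquad
\E\Big(\sum_CM_C\Big)^2\le\sum_{u\in\mathcal B}(4\tau b^2\rho)^{|u|}P_1(u)=N.
\]
Hence $\Prob\{V(Z)\le N/2\}\le4/N$. Adding the two error bounds completes the
proof.
\end{proof}

\end{document}
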